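\documentclass[12pt]{iopart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[]{Sharp Limits of the Fixed-Point Closure for Weakly Disordered Reciprocal Gene Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean-field theory of adaptive gene networks with reciprocal couplings rests on two simplifications: the fast dynamics is assumed to reach a macroscopic fixed point, and its white noise is replaced by static noise. We determine how far each can be taken. We consider all-to-all networks with symmetric binary couplings of variance $\alpha/N$ and prescribed mean $K/N$, in the limit $N\to\infty$, at any noise strength $\sigma>0$ and at weak disorder $\alpha\le c_0(1+\sigma^2)^{-2}$. We prove that the stationary response violates Onsager reciprocity at order $\sigma^2\alpha^2$, and we compute the leading term. On an explicit loop of inputs, every static noise therefore makes an error of at least this order, which is the optimal order for a reciprocal approximation. The fixed-point assumption has a sharp threshold in the rank of $K$. It holds for every $K$ of rank one with entries bounded in $N$. For each such $\sigma$ and $\alpha$ we construct a $K$ of rank two for which the order parameter rotates in the unique steady state, although the same network comes to rest under any static noise.
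\end{abstract}

\section{Introduction}

In a system with fast states and slowly adapting couplings, each update of the couplings uses the long-time behaviour of the states. A theory of adaptation thus needs a closure for the fast dynamics. Pham and Kaneko \cite{PK} developed an adaptive dynamical mean-field theory for the gene-regulatory model of \cite{Kaneko} and solved it for symmetric couplings with a uniform mean. Their solution assumes that the fast dynamics settles at a fixed point, and it treats the white noise as a static random variable. They check stability at zero noise, and they propose extensions to other adaptive systems and to environments that select several phenotypes. Later work on adaptation also assumes a fixed point \cite{PS}, while the recent theory of fluctuating couplings concerns asymmetric networks \cite{PG}. White, coloured and static noise have been compared at the level of correlations in \cite{Mato1,Mato2}.

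Reciprocity appears to justify the closure, since a symmetric network without noise has a Lyapunov function \cite{CG,Hopfield} and can oscillate only transiently \cite{SO}. With white noise it does not obey detailed balance \cite{HC,PK}, but this alone does not imply any macroscopic motion. Noise-induced oscillations are known in mean-field models that contain a non-gradient ingredient already at zero noise \cite{Scheutzow,Touboul,Collet,Marini}. Effective non-reciprocity \cite{FV} can also come from unequal noise strengths \cite{Lai} or from chemostats, whose breaking of Onsager relations leads to oscillatory instabilities \cite{Evans}. In networks with low-rank plus random couplings, the standard oscillatory examples use a non-symmetric low-rank part \cite{MO}. These results do not decide whether the closure of \cite{PK} is valid for symmetric random couplings and identical noise on every gene.

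In this paper we answer that question at weak disorder. We compute the leading violation of Onsager reciprocity and deduce a lower bound, of optimal order, on the error of every static-noise closure. We then prove that the fixed-point assumption extends from a uniform mean coupling to all means of rank one, and that it fails at rank two. To our knowledge, neither the size of the violation nor this rank threshold has been established before.

\section{Problem Formulation}

For $u,v\in\mathbb{R}^N$ we write $\langle u,v\rangle=N^{-1}\sum_k u_kv_k$, $\|u\|=\langle u,u\rangle^{1/2}$ and $\langle u\rangle=N^{-1}\sum_ku_k$. The Euclidean norm is $|\cdot|$, and matrices carry the operator norm. Scalar functions act componentwise. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

Within one generation, the expression levels $x\in\mathbb{R}^N$ obey
\begin{equation}
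\rmd x=[-x+F(Jx)]\,\rmd t+\sigma\,\rmd B\,,\qquad F=\tanh\,,
\label{dyn}
\end{equation}
where $B$ is a standard Brownian motion and $\sigma>0$. The drift is smooth and confining and the noise is non-degenerate. Hence there is a unique nonequilibrium steady state (NESS), reached from every initial condition \cite{Khas}.

The genotype is drawn by the sign rule of \cite{PK} with a prescribed feedback field. We set $J_{kk}=0$ and, for $k<j$,
\begin{equation}
J_{kj}=J_{jk}=\sqrt{\frac{\alpha}{N}}\;{\rm sign}\big[h_{kj}+\beta^{-1}\tilde\xi_{kj}\big]\,,\qquad h_{kj}=\frac{K_{kj}}{\beta\sqrt{\alpha N}}\,.
\label{geno}
\end{equation}
The $\tilde\xi_{kj}$ are independent with density $(1-\tanh^2)/2$. The matrix $K$ is deterministic and symmetric, with entries bounded uniformly in $N$. To leading order, $J_{kj}$ has mean $K_{kj}/N$ and variance $\alpha/N$. The choice $K_{kj}\equiv\mu$ gives the first two moments of the effective target-gene couplings in \cite{PK}. A Hebbian field built from $r$ patterns gives a $K$ of rank at most $r$.

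Let $A$ be the matrix \eref{geno} with the same $\tilde\xi$ and with $K=0$. Its entries are independent unbiased signs times $\sqrt{\alpha/N}$, up to symmetry. As shown in Appendix A,
\begin{equation}
J=A+A'+K/N\,,\qquad \|A\|\to2\sqrt\alpha\,,\qquad \|A'\|\to0
\label{split}
\end{equation}
in probability. We put $a=3\sqrt\alpha$ and work on the event $\|A\|+\|A'\|\le a$. By \emph{weak disorder} we mean
\begin{equation}
0<\alpha\le c_0\,(1+\sigma^2)^{-2}\,,
\label{weak}
\end{equation}
where $c_0\le1/64$ is a sufficiently small absolute constant.

\section{The fixed-point closure}

\subsection{Response to a frozen input}

Replace the mean coupling by a constant input $f\in\mathbb{R}^N$:
\begin{equation}
\rmd X=[-X+F(f+AX)]\,\rmd t+\sigma\,\rmd B\,.
\label{frozen}
\end{equation}
For $\|A\|\le1/2$ this equation is contracting and has a unique stationary solution $X_f(t)$ driven by $B$. We call its noise average $M(f)=\E X_f(t)$ the \emph{response}.

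If $K=V\Gamma V^\top$ has finite rank, the order parameter is $z=\Gamma V^\top x/N$, and $Jx=Vz+(A+A')x$. The fixed-point assumption states that, as $N\to\infty$, the NESS has $z$ constant in time and $x$ close to $X_{Vz}$, so that
\begin{equation}
z=\Gamma V^\top M(Vz)/N\,.
\label{closure}
\end{equation}

\subsection{Static noise and reciprocity}

For a closed loop of inputs $f(\theta)$, $0\le\theta\le2\pi$, define the \emph{circulation}
\begin{equation}
\mathcal C=\oint\langle M(f),\rmd f\rangle\,.
\end{equation}
Onsager reciprocity, $\partial M_k/\partial f_j=\partial M_j/\partial f_k$, means that $\mathcal C=0$ on all loops.

Suppose the white noise is replaced by a time-independent vector $\xi_0$, whose law is arbitrary but does not depend on the input. The response then solves $x=F(g)+\xi_0$ with $g=f+Ax$. The form
\begin{equation}
\langle x,\rmd f\rangle=\langle F(g)+\xi_0,\rmd g\rangle-\langle x,A\,\rmd x\rangle
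\label{exact}
\end{equation}
is exact because $A$ is symmetric. Every static noise therefore has zero circulation.

Static noise also preserves Hopfield's Lyapunov function \cite{Hopfield}, for every symmetric $J$. Let $\dot x=-x+S$, with $S=F(g)+\xi_0$ and $g=Jx$. The function $\langle g,F(g)\rangle-\langle\ln\cosh g\rangle-\langle S,JS\rangle/2$ decreases at rate $\langle F'(g)\dot g^2\rangle$. Since $g$ and its derivatives are bounded, $\dot g\to0$. Then $\ddot x=-\dot x+F'(g)\dot g$ gives $\dot x\to0$.

\section{Results}

We first compute the circulation under white noise. It is governed by the first two moments of the gains of the genes,
\[
\mathcal D_p(\theta)=\big\langle F'(f(\theta))^p\big\rangle\,,\qquad p=1,2\,.
\]

\begin{theorem}
Let $\sigma>0$ and $0<\alpha\le1/64$. Let $f(\theta)$ be a deterministic $C^1$ loop with $|f_k'(\theta)|$ bounded uniformly in $k$, $\theta$ and $N$. Then
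\begin{equation}
\mathcal C=\frac{\sigma^2\alpha^2}{16}\oint\mathcal D_2\,\rmd\mathcal D_1+O\big(\sigma^2(1+\sigma^2)\alpha^{5/2}\big)+o(1)\,.
\label{circ}
\end{equation}
The constant in $O(\cdot)$ depends only on the bound on $f'$, and $o(1)\to0$ in probability as $N\to\infty$.
\end{theorem}

The proof is in Appendix B. For a uniform input, as in \cite{PK}, we have $\mathcal D_2=\mathcal D_1^2$ and the effect is invisible. Two types of genes suffice to reveal it. Let $e(\theta)=(\cos\theta,\sin\theta)$ and
\begin{equation}
f_k(\theta)=b_k\cdot e(\theta)\,,\qquad b_k=\left\{\begin{array}{ll}\lambda(1,0)&k\ \mbox{odd}\,,\\ \lambda(1,1)&k\ \mbox{even}\,.\end{array}\right.
\label{loop}
\end{equation}
Write $F'=1-u_1$ and $F'=1-u_2$ on the two types. Then $u_1=\lambda^2\cos^2\theta$ and $u_2=\lambda^2(1+\sin2\theta)$, up to $O(\lambda^4)$ in $C^1$. Discarding exact forms, we find as $N\to\infty$
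\[
\oint\mathcal D_2\,\rmd\mathcal D_1\to-\frac14\oint(u_1^2\,\rmd u_2+u_2^2\,\rmd u_1)=\frac{\pi}{4}\lambda^6+O(\lambda^8)\,.
\]
We fix a small absolute $\lambda$ for which this is positive. For $c_0$ small, \eref{weak} then implies $c\sigma^2\alpha^2\le\mathcal C\le C\sigma^2\alpha^2$ with probability tending to one.

\begin{corollary}
Assume \eref{weak} and consider the loop \eref{loop}. There are absolute constants $c,C$ such that, with probability tending to one,
\begin{equation}
c\,\sigma^2\alpha^2\le\inf_{\tilde M}\int_0^{2\pi}\big\|M(f(\theta))-\tilde M(\theta)\big\|\,\rmd\theta\le C\sigma^2\alpha^2\,.
\end{equation}
The infimum runs over all continuous responses $\tilde M$ with zero circulation. In particular, the lower bound holds for every static noise.
\end{corollary}

The lower bound follows from $\mathcal C=\oint\langle M-\tilde M,\rmd f\rangle$. The upper bound is attained by smoothing $F$ with a Gaussian of variance $\sigma^2\alpha/2$ (Appendix B).

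We next turn to the fixed-point assumption. At rank one it is correct, whatever the pattern and the strength of the mean coupling.

\begin{theorem}
Assume \eref{weak}. Let $K=\pm uu^\top$, where the entries of $u$ are bounded uniformly in $N$ by an arbitrary constant, and let $z=\pm\langle u,x\rangle$. In the NESS, for every fixed $T$, the three quantities
\[
\sup_{0\le t\le T}|z(t)-z(0)|\,,\qquad \big\|x(0)-X_{z(0)u}(0)\big\|\,,\qquad z(0)\mp\big\langle u,M(z(0)u)\big\rangle
\]
tend to zero in probability as $N\to\infty$.
\end{theorem}

The constant $c_0$ does not depend on $u$. The theorem thus covers $K_{kj}\equiv\mu$ for all $\mu$, as well as strongly heterogeneous patterns for which $\|K/N\|$ is much larger than any power of $1/\alpha$. The proof is in Appendix C. In the same range of $\sigma$ and $\alpha$, a second pattern is enough to destroy the conclusion.

\begin{theorem}
Assume \eref{weak} and let $0<\varepsilon<1$. There is $\gamma>0$ and, for each large $N$, a deterministic $N\times2$ matrix $V$ with entries bounded uniformly in $N$, with the following property. Let $K=\gamma VV^\top$ and $z=\gamma V^\top x/N$. In the NESS, with probability tending to one, there is a phase $\theta_0$ such that
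\begin{equation}
\big|z(t)-e(\theta_0+\gamma\Omega t)\big|\le\varepsilon\qquad\mbox{for}\quad0\le\gamma\Omega t\le1/\varepsilon\,.
\label{rotate}
\end{equation}
Here $\Omega$ is the genotype average of $\mathcal C/2\pi$ for the loop \eref{loop}, and $c\sigma^2\alpha^2\le\Omega\le C\sigma^2\alpha^2$.
\end{theorem}

Probabilities in Theorems 2 and 3 refer to both the genotype and the noise. The rotation therefore occurs for typical networks of the ensemble \eref{geno}, and its period stays bounded as $N\to\infty$. It is a property of the unique steady state, so it is not a transient. By Section 3.2, the same networks come to rest if the noise is removed or made static.

The construction is given in Appendices D and E. Most genes carry the patterns \eref{loop} and exert a tangential force on $z$. A small fraction of strongly coupled genes supplies a potential. This potential confines $z$ to the unit circle and cancels the gradient part of the force there. The part that no potential can cancel is the circulation, and it drives the rotation. Designing populations to prescribe the force on an order parameter is a familiar idea for non-symmetric networks \cite{GV,Beiran}. With symmetric couplings it yields only a potential, and the drive has to come from Theorem 1.

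\section{Discussion}

At weak disorder, the two simplifications of \cite{PK} have different limits. The fixed-point assumption is correct for every mean coupling of rank one, but symmetry of the couplings does not extend it to rank two. Static noise misses a term of order $\sigma^2\alpha^2$, whatever its distribution. Theorem 3 shows that this small term can change the steady state qualitatively. A stability analysis at $\sigma=0$ cannot detect it, because the rotation exists for arbitrarily small $\sigma$ at fixed $\alpha$. This matters for extensions to several selected phenotypes, where the feedback field naturally has higher rank.

Three restrictions remain. First, we treat only the range \eref{weak}, and we make no claim about the phase diagram of \cite{PK} at $\alpha=0.5$. Second, the rank-two matrix is tuned to $\sigma$, $\alpha$ and $\varepsilon$, and its entries are large. We do not know whether rotation occurs for arbitrarily small $\alpha$ with entries bounded by an absolute constant. Third, the feedback field is prescribed. Whether Hebbian adaptation can select a rotating genotype is open.

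\appendix
\section*{Appendices}

\subsection*{A. Basic estimates for the genotype and the frozen network}

It is standard that $\|A\|\to2\sqrt\alpha$, and that $\|A\|\le a$ except with probability $\rme^{-cN}$ \cite{AGZ}. The entries of $J-A$ above the diagonal are independent and of size $O(N^{-1/2})$. They are non-zero with probability $O(N^{-1/2})$ and have mean $K_{kj}/N+O(N^{-2})$. The matrix Bernstein inequality \cite{Tropp} gives $\|A'\|=O(N^{-1/4}\ln N)$ with probability tending to one, which proves \eref{split}.

Take $B$ two-sided and let $U(t)=\sigma\int_{-\infty}^t\rme^{-(t-t')}\rmd B(t')$. For a stationary solution of \eref{dyn} or \eref{frozen}, the difference from $U$ has components in $[-1,1]$ and is Lipschitz in time. For any matrix with $\|A\|\le1/2$, the process $X_f-U$ is the fixed point of the contraction $Y\mapsto\int_{-\infty}^t\rme^{-(t-t')}F(f+AU+AY)\,\rmd t'$ on bounded paths. If $\tilde X$ solves \eref{frozen} with an additional drift $r(t)$, then
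\begin{equation}
\frac{\rmd}{\rmd t}\|\tilde X-X_f\|\le-\frac12\|\tilde X-X_f\|+\|r\|\,.
\label{stab}
\end{equation}
Hence $X_f$ is $2$-Lipschitz in $f$. By the Cauchy--Schwarz inequality, $X_f(t)$ is also a $\sigma$-Lipschitz function of the noise, from $L^2$ perturbations of $\dot B$ to Euclidean $\mathbb{R}^N$.

We use the Gaussian Poincar\'e inequality \cite{Pisier}. For a functional $Z$ of the noise and $p\ge2$,
\begin{equation}
\E|Z-\E Z|^p\le C_p\,\E|\nabla Z|^p\,,\qquad C_2=1\,.
\label{poincare}
\end{equation}
It gives a uniform law of large numbers. Let $f_\zeta$ be Lipschitz in a parameter $\zeta$ on a compact interval, and let $\phi_\zeta(b)$ be real and Lipschitz in $(\zeta,b)$. Both Lipschitz constants refer to $\|\cdot\|$ and are uniform in $N$. With $b^\zeta=f_\zeta+AX_{f_\zeta}$,
\begin{equation}
\sup_{\zeta,\,|t|\le T}\big|\phi_\zeta(b^\zeta(t))-\E\phi_\zeta(b^\zeta(t))\big|\to0\quad\mbox{in probability}\,.
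\label{lln}
\end{equation}
Indeed, the variance at each $(\zeta,t)$ is $O(1/N)$. A finite net suffices for two reasons: $X_{f_\zeta}-U$ is Lipschitz in $(\zeta,t)$, and $U$ has independent components, so that its oscillation in $\|\cdot\|$ over a time $\delta$ is at most $C\sqrt\delta+o(1)$.

\subsection*{B. Derivation of the circulation formula \eref{circ}}

We carry out a weak-coupling expansion in the spirit of \cite{Plefka}, with error bounds. Fix $f$ and put
\[
s=\sigma a\,,\quad g=f+AM\,,\quad y=A(X_f-M)\,,\quad D={\rm diag}\,F'(g)\,.
\]
Then $M=\E F(g+y)$ and $\E y=0$. Let $\epsilon_0=\sigma^2(1+\sigma^2)a^5$.

\emph{Gaussian approximation.} For a random vector $Z$, let $\tn{Z}=\sup_{|v|=1}(\E|v\cdot Z|^p)^{1/p}$. The following bounds hold for each fixed $p\ge2$. Since $y$ is $s$-Lipschitz in the noise, \eref{poincare} gives $\tn{y}\le Cs$. If $|\phi_k'(t)|\le C|t|^j$ for all $k$, the gradient of $\sum_kv_k\phi_k(y_k)$ has norm at most $s\,(\sum_kv_k^2\phi_k'(y_k)^2)^{1/2}$. Minkowski's inequality then gives
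\begin{equation}
\tn{\phi(y)-\E\phi(y)}\le Cs^{j+1}\,.
\label{power}
\end{equation}

Take $\phi(y)=F(g+y)-Dy$ and $r=\phi(y)-\E\phi(y)$. The fluctuation $X_f-M$ has drift $-(1-DA)(X_f-M)+r$. Therefore $y=y^0+w$, where
\begin{eqnarray*}
y^0(t)&=&\sigma A\int_{-\infty}^t\rme^{-(t-t')(1-DA)}\rmd B(t')\,,\\
w(t)&=&A\int_{-\infty}^t\rme^{-(t-t')(1-DA)}r(t')\,\rmd t'\,.
\end{eqnarray*}
The process $y^0$ is Gaussian, with $\tn{y^0}\le Cs$. The map $r\mapsto w$ is deterministic and linear, and it multiplies $\tn{\cdot}$ by at most $2a$. Hence $\tn{w}\le Cas^2$ by \eref{power}. Also, $w$ is $Cas$-Lipschitz in the noise, because $\phi$ is $1$-Lipschitz.

Split $r=r^0+r^1$, where $r^0$ is the centred version of $F''(g)(y^0)^2/2$. The remainder $r^1$ is the centred version of
\[
\big[\phi(y)-F''(g)y^2/2\big]+F''(g)\big[y^2-(y^0)^2\big]/2\,.
\]
The first term contributes $O(s^3)$ to $\tn{r^1}$, by \eref{power}. For the second, use $\nabla[y_k^2-(y_k^0)^2]=2w_k\nabla y_k+2y^0_k\nabla w_k$ and the argument leading to \eref{power}. This gives $\tn{r^1}\le C(s^3+as^2)$.

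Under $B\to-B$, the process $y^0$ is odd and $r^0$ is even. Only $r^1$ therefore contributes to $\E y_k^0w_k$, and $|\E y_k^0w_k|\le Csa(s^3+as^2)\le C\epsilon_0$. Taylor's formula gives
\[
\fl F(g_k+y_k)=F(g_k+y_k^0)+F'(g_k)w_k+F''(g_k)y_k^0w_k+O\big((y_k^0)^2|w_k|+w_k^2\big)\,.
\]
Let $\Phi(g,v)=\E F(g+\sqrt v\,Z)$ with $Z$ standard normal. Since $\E w=0$, we obtain for every $k$
\begin{equation}
M_k=\Phi(g_k,v_k)+O(\epsilon_0)\,,\qquad v_k=\E(y_k^0)^2\,.
\label{gauss}
\end{equation}

\emph{The variances.} The covariance of $y^0$ is $\sigma^2A\big(\int_0^\infty\rme^{-2t}\rme^{tDA}\rme^{tAD}\rmd t\big)A$. Expanding the exponentials and using $A=A^\top$,
\begin{equation}
\fl \frac{v_k}{\sigma^2}=\frac12(A^2)_{kk}+\frac12(ADA^2)_{kk}+\frac14(ADADA^2)_{kk}+\frac14(ADA^2DA)_{kk}+O(a^5)\,.
\label{var}
\end{equation}
The first term equals $\alpha/2+O(1/N)$.

The cubic term is $(QF'(g))_k/2$, where $Q_{kj}=A_{kj}(A^2)_{kj}$. Each term of ${\rm tr}\,Q^4$ is a product over four triangles with connected union, and has size $O(N^{-6})$. Its expectation vanishes unless every edge is repeated, which leaves at most six distinct edges. Either the four triangles coincide or their union has two independent cycles. In both cases there are at most five vertices. Thus $\E\,{\rm tr}\,Q^4=O(1/N)$, and the cubic term is $o(1)$ in $\|\cdot\|$, uniformly in $g$.

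In the quartic terms, replace $D$ by the deterministic matrix $D_0={\rm diag}\,F'(f)$. Since $\|g-f\|\le a$, the Frobenius norm of $D-D_0$ is at most $Ca\sqrt N$. The diagonals therefore change by $O(a^5)$ in $\|\cdot\|$. Now sum over closed walks of length four from $k$. Up to $O(1/N)$, the walks that retrace their edges contribute $\alpha^2[\mathcal D_1F'(f_k)+\mathcal D_1^2]$ to $(AD_0AD_0A^2)_{kk}$ and $\alpha^2[\mathcal D_1^2+\mathcal D_2]$ to $(AD_0A^2D_0A)_{kk}$. The other walks are four-cycles. Distinct cycles are uncorrelated, so their sum has mean zero and variance $O(1/N)$.

We have $\partial_v\Phi(g,v)=F''(g)/2+O(v)$ and $v_k\le Cs^2$. Inserting \eref{var} in \eref{gauss} gives
\begin{equation}
\fl M=\Phi\big(g,\sigma^2\alpha/2\big)+\frac{\sigma^2\alpha^2}{8}F''(f)\big[\mathcal D_1F'(f)+2\mathcal D_1^2+\mathcal D_2\big]+O(\epsilon_0)+o(1)\,.
\label{resp}
\end{equation}
The errors are measured in $\|\cdot\|$, and the last one tends to zero in probability after integration over $\theta$.

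\emph{Integration along the loop.} The response is Lipschitz in $\theta$ and $\langle M,A\,\rmd M\rangle$ is exact. Hence $\mathcal C=\oint\langle M,\rmd g\rangle$, with $\|g'\|\le C$ and $\|g'-f'\|\le Ca$. The first term of \eref{resp} gives an exact form. In the second term we may replace $\rmd g$ by $\rmd f$, at a cost $O(\epsilon_0)$. It then gives $\sigma^2\alpha^2/8$ times
\[
\oint\Big[\frac12\mathcal D_1\,\rmd\mathcal D_2+(2\mathcal D_1^2+\mathcal D_2)\,\rmd\mathcal D_1\Big]=\frac12\oint\mathcal D_2\,\rmd\mathcal D_1\,.
\]
This proves Theorem 1.

For the upper bound in Corollary 1, let $\tilde M$ solve $\tilde M=\Phi(f+A\tilde M,\sigma^2\alpha/2)$. Its circulation vanishes, as in \eref{exact}. The right-hand side is a $1/2$-contraction in $\tilde M$, so \eref{resp} and \eref{weak} give $\int\|M-\tilde M\|\,\rmd\theta\le C\sigma^2\alpha^2+o(1)$. \hfill$\square$

\subsection*{C. Validity of the closure \eref{closure} at rank one}

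We absorb $A'$ into $A$, which changes $X_f$ and $M$ by $o(1)$ in view of \eref{stab}. We then fix any sequence of matrices with $\|A\|\le a$. By \eref{weak}, $\sigma a\le1$ and $a$ is smaller than any absolute constant required below. The constants $c,C$ in this appendix are absolute.

Write $X^\zeta=X_{\zeta u}$, $b^\zeta=\zeta u+AX^\zeta$ and $m(\zeta)=\langle u,M(\zeta u)\rangle$. Define
\[
I(\zeta)=\big\langle\min(\zeta^2u^2,|\zeta u|)\big\rangle\,,\qquad G(\zeta)=I(\zeta)/\zeta^2\,,\qquad G(0)=\|u\|^2\,.
\]
As functions of $|\zeta|$, $I$ is non-decreasing and $G$ is non-increasing. With $\varpi(b)=\min(1,4/|b|)$ we have $|F(b+w)-F(b)|\le\varpi(b)|w|$, as one sees by treating $|w|\ge|b|/2$ and $|w|<|b|/2$ separately.

\emph{Three bounds on the frozen states.} We claim that
\begin{equation}
\fl \|X^\zeta-X^0\|\le4\sqrt I\,,\qquad \E\|u\varpi(b^\zeta)\|^2\le CG\,,\qquad cI\le\zeta m(\zeta)\le CI\,.
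\label{three}
\end{equation}
Put $f=\zeta u$. The first bound follows from \eref{stab}, since the input changes $F$ by at most $\min(2,|f_k|)$. As $M(0)=0$ by symmetry, it also gives $\|M(f)\|\le4\sqrt I$.

For the second bound, write $b^\zeta=f+AM+y$, where $\E y_k^2\le\sigma^2a^2\le1$ by \eref{poincare}. If $|f_k|\le1$, use $\varpi\le1$. Otherwise use $|f_k|\varpi(b_k^\zeta)\le4+|(AM)_k|+|y_k|$. The fraction of such $k$ is at most $I$, so $\E\|f\varpi(b^\zeta)\|^2\le CI$.

The first two bounds give $\zeta m(\zeta)=\E\langle f,F(f+AX^0)\rangle+O(aI)$. Each $\tilde y_k=(AX^0)_k$ is symmetric in law, with $\E\tilde y_k^2\le1$. We may therefore replace $f_kF(f_k+\tilde y_k)$ by $f_k[F(\tilde y_k+f_k)-F(\tilde y_k-f_k)]/2$. This lies between $0$ and $\min(f_k^2,|f_k|)$. It is at least $F'(3)\min(f_k^2,|f_k|)$ on the event $|\tilde y_k|\le2$, which has probability at least $3/4$. The third bound follows for small $a$.

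\emph{A limiting stationary process.} Let $x$ be stationary and set
\[
\bar z=\pm\langle u,x-U\rangle\,,\qquad P=\|x-X^0\|\,,\qquad Y=\|x-X^{\bar z}\|\,.
\]
Then $z-\bar z\to0$ locally uniformly in time. The triple $(\bar z,P,Y)$ is stationary, bounded and Lipschitz, uniformly in $N$. Every subsequence has a further subsequence along which the triple converges in law, and along which $m$ and $G$ converge locally uniformly. Denote the limit by $(z,P,Y)$, and put $\Delta=\pm m(z)-z$. Almost everywhere in time,
\begin{eqnarray}
|\dot z-\Delta|\le Ca\sqrt G\,Y\,,\label{za}\\
\dot Y\le-Y/2+C\sqrt G\,\big(|\Delta|+Ca\sqrt G\,Y\big)\,,\label{Yb}\\
\dot P\le-(1-a)P+2\sqrt I\,,\qquad Y\le P+4\sqrt I\,,\label{Pc}
\end{eqnarray}
where $G$ and $I$ are evaluated at $z$.

To verify these inequalities, consider first finite $N$. We have $\dot{\bar z}=-\bar z\pm\langle u,F(\bar zu+Ax)\rangle+o(1)$. Replacing $x$ by $X^{\bar z}$ costs at most $aY\|u\varpi(b^{\bar z})\|$, so \eref{lln} and \eref{three} give \eref{za} up to $o(1)$. Next,
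\[
\|\partial_\zeta X^\zeta(t)\|\le\int_{-\infty}^t\rme^{-(t-t')/2}\|uF'(b^\zeta(t'))\|\,\rmd t'\le C\sqrt{G(\zeta)}+o(1)\,,
\]
because $F'\le\varpi$. Together with \eref{stab} and \eref{za}, this gives \eref{Yb} up to $o(1)$. The bounds \eref{Pc} follow from the argument for the first bound in \eref{three}, and from that bound itself. All coefficients are continuous functions of $(z,P,Y)$, so the time-integrated inequalities pass to the limit.

It remains to show that $\Delta=Y=0$. By \eref{three}, \eref{za} and \eref{Pc}, for small $a$,
\begin{equation}
cI-Ca^2P^2\le\pm(z\dot z+z^2)\le CI+Ca^2P^2\,.
\label{zz}
\end{equation}
For $a\le\delta$ we also have
\begin{equation}
P\dot P+P^2\le2\delta P^2+I/\delta\,.
\label{PP}
\end{equation}
Let $\delta<1/3$ be a small absolute constant, to be fixed below. Put $\kappa=c\delta/2$, with $c$ from \eref{zz}, and take $a$ so small that $Ca^2\le\kappa\delta$.

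For the lower sign, $\Lambda=z^2+\kappa P^2$ satisfies $\dot\Lambda/2\le-(1-3\delta)\Lambda$. It is bounded on the whole time axis, so $\Lambda\equiv0$ and we are done.

\emph{An invariant cone.} For the upper sign we use an indefinite quadratic form, as in \cite{Smith}. Let $z_*=\sup_t|z(t)|$. By \eref{Pc}, $P\le4\sqrt{I(z_*)}$, so we may assume $z_*>0$. By \eref{zz}, $z_*^2\le CI(z_*)$. Hence $G(z(t))\ge c_*$ at all times, for an absolute $c_*>0$. Fix $\delta$ with $6\delta\le cc_*$, and now put $\Lambda=z^2-\kappa P^2$. Equations \eref{zz} and \eref{PP} give
\[
\dot\Lambda/2+(1-3\delta)\Lambda\ge cI/2-3\delta z^2\ge0\,.
\]
Integrating from $t=-\infty$, we find $\kappa P^2\le z^2$ at all times.

Now \eref{zz} gives $z\dot z\ge z^2$ wherever $G(z)>G_0:=3/c$. This region is an interval $|z|<\zeta_1$, possibly empty. The process $\min(z^2,\zeta_1^2)$ is bounded, stationary and non-decreasing, hence constant. So almost surely either $G(z)\le G_0$ or $z=0$. In the second case $P=Y=\Delta=0$.

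\emph{Conclusion.} The derivative of a bounded stationary Lipschitz process has mean zero. Apply this to $\int_0^z[m(\zeta)-\zeta]\,\rmd\zeta$ and to $Y^2$. By \eref{za} and \eref{Yb}, for small $a$,
\[
\E\Delta^2\le Ca\sqrt{G_0}\;\E|\Delta|Y\,,\qquad \E Y^2\le4C\sqrt{G_0}\;\E|\Delta|Y\,.
\]
If $4C^2aG_0<1$, the Cauchy--Schwarz inequality forces $\Delta=Y=0$, and then $\dot z=0$. This holds for every subsequential limit, which proves Theorem 2. \hfill$\square$

\subsection*{D. Self-averaging of the tangential force}

For the loop \eref{loop}, set $\omega(\theta)=\langle f'(\theta),M(f(\theta))\rangle$ if $\|A\|\le1/2$, and $\omega=0$ otherwise. Let $\bar\omega$ be its average over $A$. Both functions are $\pi$-periodic, because $M$ is odd. They are bounded and Lipschitz, uniformly in $N$. We define $\Omega$ as the mean of $\bar\omega$ over $\theta$, so Theorem 1 gives $c\sigma^2\alpha^2\le\Omega\le C\sigma^2\alpha^2$ for large $N$. We claim that
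\begin{equation}
\sup_\theta|\omega(\theta)-\bar\omega(\theta)|\to0\quad\mbox{in probability}\,.
\label{selfav}
\end{equation}

Fix $\theta$ and a matrix with $\|A\|\le a$. By \eref{stab}, a small perturbation $H$ of $A$ changes $\omega$ by at most $C\|H\|$. The gradient of $\omega$ with respect to $A$ therefore has bounded Frobenius norm.

Let $H$ flip one symmetric pair of signs, and let $\tilde X$ be the new stationary solution. The vector $H\tilde X$ has two non-zero entries, of order $N^{-1/2}$ in $L^4$. By \eref{stab}, both $\tilde X-X$ and the field difference $d=A(\tilde X-X)+H\tilde X$ have Euclidean norm $O(N^{-1/2})$ in $L^4$. The difference between $\tilde X-X$ and its linearisation in $H$ is driven by a term of Euclidean norm at most $|d|^2+|H(\tilde X-X)|$, whose mean is $O(1/N)$. Thus $\omega$ changes by its linearisation plus $O(N^{-3/2})$.

The squared changes, summed over all pairs, are therefore $O(1/N)$. The event $\|A\|>a$ contributes $O(N^2\rme^{-cN})$ to the mean of this sum. The Efron--Stein inequality \cite{BLM} bounds the variance by the mean of the sum, so ${\rm Var}\,\omega(\theta)=O(1/N)$. The Lipschitz bound in $\theta$ gives \eref{selfav}.

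\subsection*{E. Construction of the rotating steady state \eref{rotate}}

We choose parameters $\delta,\gamma,\eta,L$ in this order, and then let $N\to\infty$. Constants may depend on $\sigma$, $\alpha$ and $\delta$. Any further dependence is stated.

\emph{The potential.} Fej\'er approximation gives a $\pi$-periodic trigonometric polynomial $\psi$ of mean zero with
\begin{equation}
|\psi'(\theta)+\bar\omega(\theta)-\Omega|\le\delta\,.
\label{fejer}
\end{equation}
Its degree and coefficients are bounded uniformly in $N$. The multipliers
\[
\int_0^{2\pi}|\cos\chi|\cos(2j\chi)\,\rmd\chi=\frac{4(-1)^{j+1}}{4j^2-1}
\]
never vanish. There is thus a trigonometric polynomial $q$ of mean zero, independent of $\gamma$, such that $\rho=1/(4\gamma)+q$ satisfies
\begin{equation}
\int_0^{2\pi}|e(\chi)\cdot z|\,\rho(\chi)\,\rmd\chi=|z|\big[\gamma^{-1}+\psi(\arg z)\big]\,.
\label{support}
\end{equation}
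For small $\gamma$ we have $1/(8\gamma)\le\rho\le1/(2\gamma)$.

\emph{The network.} Start with rows $V_k=b_k$ from \eref{loop}. Replace $\lfloor\pi N/(2\gamma L)\rfloor$ of them by rows $Le(\chi_k)$, where the $\chi_k$ are equally spaced quantiles of $\rho$. We call these genes \emph{steep}, and take $L$ so large that their fraction is at most $\gamma^2$. Then, for all $x$ and all large $L$ and $N$,
\begin{equation}
\big|\gamma V^\top F(Jx)/N\big|\le2\,,\qquad c\gamma L\le\Sigma:=\gamma^2V^\top V/N\le C\gamma L\,.
\label{size}
\end{equation}

By Gaussian concentration, we may choose $C_0$ so that $\|U\|\le C_0$ throughout a unit time interval, except with probability $\rme^{-N}$. Suppose that
\begin{equation}
\|x\|\le3C_0+4\,,\qquad \eta/2\le|z|\le5\,.
\label{range}
\end{equation}
At most $CNL^{-3/2}$ genes have $|((A+A')x)_k|>L^{3/4}$. The steep genes with $|V_k\cdot z|\le2L^{3/4}$ have total weight $N^{-1}\sum|V_k|=O(L^{-1/4}/(\gamma\eta))$. For all other steep genes, $F((Jx)_k)$ is exponentially close in $L^{3/4}$ to ${\rm sign}(V_k\cdot z)$. For large $L$ and $N$, the steep genes thus contribute the gradient of \eref{support} to $V^\top F(Jx)/N$, with error at most $\gamma$.

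Put $n=\gamma V^\top U/N$ and $\bar z=z-n$. With $\vartheta=\arg z$, we obtain in the range \eref{range}
\begin{equation}
\fl \dot{\bar z}=-\bar z+e(\vartheta)+\gamma\Big[\psi(\vartheta)e(\vartheta)+\psi'(\vartheta)e'(\vartheta)+\frac1N\sum_kb_kF((Jx)_k)+O(\gamma)\Big]\,.
\label{force}
\end{equation}
We take $\gamma$ so small that the last term, $\gamma[\cdots]$, has modulus at most $0.1$.

\emph{The NESS stays away from $z=0$.} We compare the rates of entering and leaving a set, as in \cite{FW}. Define
\[
\mathcal X=\{\|x\|\le C_0+2,\ |z|\le3\}\,,\qquad \mathcal G=\mathcal X\cap\{|z|\ge1/2\}\,.
\]
Suppose that $\|x(0)\|\le C_0+3$ and $\eta\le|z(0)|\le4$. Put $\ell=\min(0.1,|z(0)|/5)$, and suppose that $\|U\|\le C_0$ and $|n|\le\ell$ on the time interval considered. The equations for $x-U$ and $\bar z$ give
\[
\|x(t)\|\le C_0+1+(2C_0+3)\rme^{-t}\,,\qquad |z(t)|\le2.1+2.1\,\rme^{-t}\,.
\]
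While $|\bar z|\ge4\ell$, condition \eref{range} holds and the angle between $z$ and $\bar z$ has cosine at least $0.96$. Then \eref{force} gives
\begin{equation}
\rmd|\bar z|/\rmd t\ge0.86-|\bar z|\,.
\label{radial}
\end{equation}
So $|\bar z|\ge4\ell$ persists, and $x(t)\in\mathcal G$ for $t\ge t_1$, where $t_1$ depends only on $C_0$.

The process $n$ is an Ornstein--Uhlenbeck process with covariance $\sigma^2\Sigma/2N$. Starting in $\mathcal G$, we have $\ell=0.1$. The probability that $x(t_1+\eta)\notin\mathcal G$ is therefore at most $C\rme^{-c_1N/L}$, where $c_1$ depends on $\gamma$ but not on $\eta$ or $L$.

Now start anywhere in $\mathcal X$. Let $v$ be a unit vector with $v\cdot z(0)\ge0$, and add the drift $p=8\gamma V\Sigma^{-1}v$ to \eref{dyn} for a time $\eta$. This adds $8v$ to the drift of $z$, whose remaining part has modulus at most $6$ while $|z|\le4$. By \eref{size}, $|p|^2\le CN/(\gamma L)$. For small $\eta$ and large $L$, the controlled process satisfies $\eta\le|z(\eta)|\le4$ and $\|x(\eta)\|\le C_0+3$ with probability tending to one.

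By Girsanov's theorem and the Cauchy--Schwarz inequality, the original process does so with probability at least $\rme^{-\eta|p|^2/\sigma^2}/4$. From such a state it reaches $\mathcal G$ after a further time $t_1$, with probability tending to one. Thus $x(t_1+\eta)\in\mathcal G$ with probability at least $\rme^{-C_2\eta N/L}/8$, where $C_2$ depends on $\gamma$ but not on $\eta$ or $L$.

In the NESS, the probabilities of entering and of leaving $\mathcal G$ between times $0$ and $t_1+\eta$ are equal. Hence
\[
\mathbb P(x\in\mathcal X\setminus\mathcal G)\le C\rme^{(C_2\eta-c_1)N/L}\,.
\]
We choose $\eta<c_1/C_2$. In the NESS we also have $\|x-U\|\le1$ and $|\bar z|\le2$, so $\mathbb P(x\in\mathcal X)\to1$. Consequently $\mathbb P(x\in\mathcal G)\to1$.

\emph{The rotation.} Consider the stationary process on $[0,t_0+1/(\varepsilon\gamma\Omega)]$, with $t_0=\ln(1/\gamma)$. With probability tending to one, $x(0)\in\mathcal G$ and, throughout this interval, $\|U\|\le C_0$ and $n=o(1)$. Write $\bar z=Re(\theta)$, with $R=|\bar z|$. By \eref{radial}, $R\ge0.4$, and \eref{force} gives
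\begin{eqnarray*}
R=1+O(\gamma+\rme^{-t})\,,\\
R\dot\theta=\gamma\big[\psi'(\theta)+\langle f'(\theta),F(Jx)\rangle+O(\gamma)\big]\,.
\end{eqnarray*}
In particular, $\dot\theta=O(\gamma)$.

A gene that is not steep receives the field $Rf_k(\theta)+((A+A')x)_k+o(1)$, and the steep fraction is at most $\gamma^2$. Therefore
\[
\big\|F(Jx)-F(f(\theta)+Ax)\big\|=O(\gamma+\rme^{-t})\,.
\]
Fix $t$ and compare $x$ with $X_{f(\theta(t))}$ at earlier times $t'$. The additional drift in \eref{stab} has norm $O(\gamma(1+t-t')+\rme^{-t'})$. Hence $\|x(t)-X_{f(\theta(t))}(t)\|=O(\gamma+\rme^{-t/2})$. By \eref{lln} and \eref{selfav}, with probability tending to one,
\[
\langle f'(\theta),F(Jx)\rangle=\bar\omega(\theta)+O(\gamma+\rme^{-t/2})
\]
on the whole interval. Together with \eref{fejer}, this gives
\[
|\dot\theta-\gamma\Omega|\le\gamma\delta+\gamma\,O(\gamma+\rme^{-t/2})\,.
\]

After time $t_0$, the radius differs from one by $O(\gamma)$. The accumulated phase error is at most $\delta/(\varepsilon\Omega)+O(\gamma/(\varepsilon\Omega))$. Since $\Omega$ is bounded below uniformly in $N$, we can choose first $\delta$ and then $\gamma$ so that the total error is less than $\varepsilon$. Shifting time by $t_0$ and using stationarity proves Theorem 3. \hfill$\square$

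\end{document}
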